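# Best Lipschitz Constants and Possible Shapes of the Free Boundaries in Inventory Control with Unknown Demand Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federico, Ferrari and Rodosthenous solved the two-sided singular control problem for a Brownian inventory with a convex running cost and an unobservable drift taking one of two values. In suitable coordinates, their two free boundaries are bounded, nondecreasing and 1-Lipschitz. We determine how far this can be improved uniformly over their class of costs. For given drifts, volatility and discount rate, we compute the best Lipschitz constants. They are explicit and strictly less than one, so the boundaries are continuous in the belief. For at least one boundary, the derivative has no modulus of continuity that is uniform in the cost. We also describe all pairs of boundaries that are optimal for some cost, up to an additive error depending only on the drifts, volatility and discount rate. When these parameters vary too, every bounded nondecreasing 1-Lipschitz function is a uniform limit of translates of free boundaries.

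## 1. Introduction

This paper asks how strongly an optimal inventory policy can react to information about demand. When the drift of a Brownian inventory is known, it is optimal to keep the inventory between two constant levels [10]. Federico, Ferrari and Rodosthenous [8] showed that, when the drift is unknown, these levels become monotone functions of the manager's belief. They characterise the functions by coupled nonlinear integral equations. They also show that a shear of the plane turns monotonicity into Lipschitz continuity with constant 1. That constant is a borderline value: a segment of slope 1 in the sheared plane is a jump of the policy in the belief. We ask whether the constant can be lowered, and which curves actually occur.

**The model and main results.** The inventory is $x+\mu t+\eta B_t+P_t^+-P_t^-$, where $\mu\in\{\mu_0,\mu_1\}$ is not observed and $\mu_0<\mu_1$. Ordering and unloading cost $K^+$ and $K^-$ per unit. The running cost $C$ is convex and satisfies the assumption of [8], and costs are discounted at rate $\rho$. Let $\beta_+(\ell)<\beta_-(\ell)$ be the optimal ordering and unloading levels when the log-odds of $\{\mu=\mu_1\}$ equal $\ell$. Let $c_\pm$ be their sheared versions. We prove the following.

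(a) The suprema over $C$ of the Lipschitz constants of $c_+$ and $c_-$ are exactly
$$
L_+=\frac{\mu_1-\mu_0}{\sqrt{\mu_1^2+2\rho\eta^2}-\mu_0}<1,\qquad
L_-=\frac{\mu_1-\mu_0}{\sqrt{\mu_0^2+2\rho\eta^2}+\mu_1}<1, \tag{1.1}
$$
whatever the values of $K^\pm$ (Theorem 6.1).

(b) Up to an additive error depending only on $(\mu_0,\mu_1,\eta,\rho)$, the optimal pairs $(\beta_+,\beta_-)$ are exactly the pairs that meet three explicit constraints (Theorem 5.2). Both curves are monotone with bounded slope. The ordering level moves only on a window of beliefs favouring $\mu_0$, and the unloading level only on a window favouring $\mu_1$. The width of the band limits the lengths of these windows.

(c) If the parameters also vary, and each graph may be translated, the uniform closure of the pairs $(c_+,c_-)$ consists of all pairs of bounded nondecreasing 1-Lipschitz functions (Corollary 6.3). In this parameter-free sense, the properties found in [8] are a complete list.

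(d) For every fixed choice of parameters, at least one of $c_\pm$ develops a corner along a sequence of costs (Proposition 6.4). Hence (a) cannot be upgraded to a uniform modulus of continuity for the derivatives.

**Related work and approach.** General conditions for local Lipschitz continuity of stopping boundaries are given in [7], and conditions for passing from Lipschitz to $C^1$ in [6]. Free boundaries under a two-point drift are also studied in [5] for dividends and in [9] for optimal stopping. These works treat a fixed payoff. Our question is extremal, and our examples are compatible with smoothness for each individual smooth cost. The closest inverse result we know is [11], where a prescribed stopping boundary is obtained by adding a time-dependent payoff. Here we may choose only one convex function of the inventory, and it must produce both boundaries. We know of no earlier best constant, or description of the attainable boundaries, for this problem.

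We work with the Dynkin game associated with the control problem and prove two estimates on its payoff. The first places the ordering level within a cost-independent distance of the root of an explicit scalar equation. That equation is modelled on the exact Wiener–Hopf rule for one-sided problems under full information [1, 3, 12]. The second shows that the positive part of the payoff grows at a definite exponential rate in the initial inventory, which offsets any bounded reweighting of the prior. It uses the Wiener–Hopf factorisation of the Brownian generator, and the classical idea of obtaining a Lipschitz boundary from a cone of monotonicity directions [4].

Both estimates hold for the game with an arbitrary prior on $[\mu_0,\mu_1]$. For such priors we also find, up to a bounded error, the largest possible effect of a change of prior on the game's lower threshold (Proposition 6.5).

**Structure of the paper.** Section 2 sets up the problem and recalls what we use from [8]. Sections 3 and 4 contain the two estimates. Section 5 describes the optimal bands and constructs the examples. Section 6 draws the conclusions about sharpness.

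## 2. Problem Formulation and the Related Optimal Stopping Game

### 2.1. The control problem

Fix $\mu_0<\mu_1$ and $\eta,\rho,K^+,K^->0$. Let $S_t=\mu t+\eta B_t$, where $B$ is a Brownian motion independent of $\mu$, and $\mathsf P(\mu=\mu_1)=\pi=1-\mathsf P(\mu=\mu_0)$ with $\pi\in(0,1)$. Set
$$
V(x,\pi)=\inf_{P^\pm}\mathsf E\int_0^\infty e^{-\rho t}\big(C(x+S_t+P_t^+-P_t^-)\,dt+K^+dP_t^++K^-dP_t^-\big),
$$
where $P^\pm$ are nondecreasing, right-continuous and adapted to $S$, with $P^\pm_{0-}=0$. We call $C$ *admissible* if it satisfies the following condition, which is [8, Assumption 2.1].

**Assumption 2.1.** There are $p\ge2$ and $\alpha>0$ such that, for all $x,x'\in\mathbb R$ and $s\in(0,1)$:

1. $0\le C(x)\le\alpha(1+|x|^p)$;
2. $|C(x)-C(x')|\le\alpha(1+C(x)+C(x'))^{1-1/p}|x-x'|$;
3. $0\le sC(x)+(1-s)C(x')-C(sx+(1-s)x')\le\alpha s(1-s)(1+C(x)+C(x'))^{1-2/p}|x-x'|^2$;
4. $C'(x)\to\pm\infty$ as $x\to\pm\infty$.

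All costs below are admissible. Thus $C'$ is nondecreasing and locally Lipschitz, and $C'$ and $C''$ have polynomial growth. Conversely, a convex $C\ge0$ is admissible with $p=2$ if $C'$ is Lipschitz and $C''$ is bounded away from zero outside a compact set. We call $C$ *regular* if it is $C^\infty$ and $C''$ lies between two positive constants.

Put $\lambda=\eta^2/(\mu_1-\mu_0)$ and $\bar\mu=(\mu_0+\mu_1)/2$. We use the following results.

**Proposition 2.2** ([8, Propositions 3.1, 3.2, 7.3, Theorem 6.1 and Section 7.2]).

(i) *We have $V_x=v$, where, with $\tau,\sigma$ ranging over the stopping times of $S$,*
$$
v(x,\pi)=\inf_\sigma\sup_\tau\mathsf E\Big[\int_0^{\tau\wedge\sigma}e^{-\rho t}C'(x+S_t)\,dt-K^+e^{-\rho\tau}1_{\{\tau<\sigma\}}+K^-e^{-\rho\sigma}1_{\{\sigma<\tau\}}\Big].
$$

(ii) *The functions $a_+(\pi)=\sup\{x:v(x,\pi)\le-K^+\}$ and $a_-(\pi)=\inf\{x:v(x,\pi)\ge K^-\}$ are bounded and nonincreasing. It is optimal to reflect the inventory at these levels, evaluated at the current belief.*

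(iii) *Write $\beta_\pm(\ell)=a_\pm(\pi)$ for $\ell=\log\frac{\pi}{1-\pi}$. There are bounded nondecreasing 1-Lipschitz functions $c_\pm$ such that, with $y=x-\lambda\ell$,*
$$
x\le\beta_+(\ell)\iff x\le c_+(y),\qquad x\ge\beta_-(\ell)\iff x\ge c_-(y).
$$

(iv) *The time $\tau^\star=\inf\{t\ge0:x+S_t\le c_+(y+\bar\mu t)\}$ secures the maximiser at least $v(x,\pi)$ against every $\sigma$.*

For $m\in\mathbb R$ let
$$
\theta(m)=\frac{\sqrt{m^2+2\rho\eta^2}-m}{\eta^2}.
$$
This function is positive and strictly decreasing. When the drift is $m$, the expected discount factor at the first passage of $S$ to $h\ge0$ is $e^{-\theta(m)h}$. Define the positive constants
$$
\theta_+=\theta(\mu_1),\quad\theta_-=\theta(-\mu_0),\quad\delta_+=\theta(\mu_0)-\theta_+,\quad\delta_-=\theta(-\mu_1)-\theta_-.
$$

**Remark 2.3** (Reflection). The model with drifts $-\mu_1<-\mu_0$, cost $C(-\,\cdot)$ and $K^\pm$ interchanged has value $V(-x,1-\pi)$. Its ordering boundaries are therefore $-\beta_-(-\ell)$ and $-c_-(-y)$, and its constants $\theta_+,\delta_+$ are our $\theta_-,\delta_-$. So statements about the lower boundary transfer to the upper one.

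### 2.2. The game with an arbitrary prior

Take $S$ to be the coordinate process on the space of continuous paths starting at $0$. Let $\mathcal T$ be the set of stopping times of its right-continuous filtration, and let $\mathsf P_m$ be the law of $mt+\eta B_t$. Terms containing $e^{-\rho t}$ are read as zero at $t=\infty$. Set
$$
f=C'+\rho K^+,\qquad K=K^++K^-,\qquad k(\tau,\sigma)=K1_{\{\sigma<\tau\}}+K^+1_{\{\sigma=\tau\}},
$$
$$
J_m(x;\tau,\sigma)=\mathsf E_m\Big[\int_0^{\tau\wedge\sigma}e^{-\rho t}f(x+S_t)\,dt+e^{-\rho\sigma}k(\tau,\sigma)\Big].
$$
For a finite nonzero measure $\nu$ on $[\mu_0,\mu_1]$, define
$$
w(x,\nu)=\inf_{\sigma\in\mathcal T}\sup_{\tau\in\mathcal T}\int J_m(x;\tau,\sigma)\,\nu(dm),\qquad a(\nu)=\sup\{x:w(x,\nu)=0\}. \tag{2.1}
$$
Then $w$ is nondecreasing in $x$, and $w\ge0$ because one may take $\tau=0$. Multiplying $\nu$ by a positive constant does not change $a(\nu)$. A *prior* is a probability measure on $[\mu_0,\mu_1]$.

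Let $\nu_\pi$ be the prior with mass $\pi$ at $\mu_1$ and $1-\pi$ at $\mu_0$. The identity
$$
K^+=\int_0^{\tau\wedge\sigma}\rho K^+e^{-\rho t}dt+K^+e^{-\rho(\tau\wedge\sigma)}
$$
gives $w(x,\nu_\pi)=v(x,\pi)+K^+$. Hence $a(\nu_\pi)=a_+(\pi)$. For other priors we study only the game (2.1).

Write $f^\pm$ for the positive and negative parts of $f$, and put
$$
\underline x=\max\{x:f(x)\le0\},\qquad\overline x=\min\{x:f(x)\ge\rho K\},\qquad\hat f=\min\{f^+,\rho K\}.
$$
Since $0\le\hat f\le\rho K$, we have the pathwise inequality
$$
\int_0^{\tau\wedge\sigma}e^{-\rho t}\hat f(x+S_t)\,dt+e^{-\rho\sigma}k(\tau,\sigma)\ge\int_0^\tau e^{-\rho t}\hat f(x+S_t)\,dt. \tag{2.2}
$$
If $x>\underline x$, apply (2.2) with $\tau$ the time at which $x+S$ hits $\underline x$. This gives $w(x,\nu)>0$. Therefore
$$
a(\nu)\le\underline x. \tag{2.3}
$$

## 3. An Explicit Equation for the Ordering Level

Let $\chi=d\hat f$, the measure with density $C''$ on $[\underline x,\overline x]$. Its mass is $\rho K$. For $m\in[\mu_0,\mu_1]$ and a prior $\nu$, define
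$$
\Gamma_m(x)=\int e^{-\theta(m)(z-x)}\chi(dz),\qquad\Gamma_\nu(x)=\int\Gamma_m(x)\,\nu(dm).
$$
These functions belong to the class $\mathcal H$ of positive continuous $H$ for which $e^{-\theta_+x}H(x)$ is nondecreasing. For $H\in\mathcal H$, the function $f+H$ is strictly increasing and has a unique zero $\xi[H]$, which lies below $\underline x$.

**Lemma 3.1.** *Let $H,\tilde H\in\mathcal H$ and $A\ge1$. If $H\le A\tilde H$ at the point $\xi[H]$, then $\xi[\tilde H]\le\xi[H]+\theta_+^{-1}\log A$.*

*Proof.* Put $\xi=\xi[H]$ and $x=\xi+\theta_+^{-1}\log A$. Then $f(x)+\tilde H(x)\ge f(\xi)+A\tilde H(\xi)\ge0$. ∎

We next relate $\Gamma_m$ to the resolvent
$$
R_m(x)=\mathsf E_m\int_0^\infty e^{-\rho t}\hat f(x+S_t)\,dt=\int\chi(dz)\int_0^\infty e^{-\rho t}\,\mathsf P_m(S_t\ge z-x)\,dt.
$$
Let $q(m)=\rho\int_0^\infty e^{-\rho t}\mathsf P_m(S_t\ge0)\,dt$, so that $0<q(\mu_0)\le q(m)\le1$. For $z\ge x$, the strong Markov property shows that the inner integral in $R_m$ equals $q(m)e^{-\theta(m)(z-x)}/\rho$. For $z<x$ it is at most $1/\rho$. Thus
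$$
R_m\le\Gamma_m/\rho\ \text{ on }\mathbb R,\qquad R_m=q(m)\Gamma_m/\rho\ \text{ on }(-\infty,\underline x]. \tag{3.1}
$$
Since $\chi$ has mass $\rho K$ and is carried by $[\underline x,\overline x]$, we also have
$$
Ke^{-\theta(m)(\overline x-x)}\le\Gamma_m(x)/\rho. \tag{3.2}
$$

The next lemma rests on a simple observation. To collect any gain, the maximiser must first wait until the path leaves a small box, and this wait has a comparable cost under every drift.

**Lemma 3.2.** *For each $d>0$ there is $A_d\ge1$, depending only on $d,\mu_0,\mu_1,\eta,\rho$, such that for every prior $\nu$,*
$$
f(x+d)+A_d\,\Gamma_\nu(x+d)\le0\quad\Longrightarrow\quad w(x,\nu)=0.
$$

*Proof.* Let $\zeta=1\wedge\inf\{t:|S_t|\ge d\}$. For $m,m'\in[\mu_0,\mu_1]$, the density of $\mathsf P_m$ with respect to $\mathsf P_{m'}$ on $\mathcal F_\zeta$ is
$$
\exp\Big(\frac{m-m'}{\eta^2}S_\zeta-\frac{m^2-m'^2}{2\eta^2}\zeta\Big).
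$$
It is bounded by a constant $\Lambda=\Lambda(d,\mu_0,\mu_1,\eta)\ge1$.

Fix $\tau\in\mathcal T$ and put $p_\tau=\mathsf P_{\mu_0}(\tau\ge\zeta)$. On $\{\tau\ge\zeta\}$ we have $\tau\wedge\zeta+S_{\tau\wedge\zeta}^2/d^2\ge1$. Itô's formula gives $\mathsf E_mS^2_{\tau\wedge\zeta}\le(\eta^2+2|m|d)\,\mathsf E_m[\tau\wedge\zeta]$. With $\Lambda'=1+(\eta^2+2d\max_i|\mu_i|)/d^2$, it follows that
$$
\mathsf P_m(\tau\ge\zeta)\le\Lambda p_\tau,\qquad\mathsf E_m[\tau\wedge\zeta]\ge\frac{p_\tau}{\Lambda\Lambda'}. \tag{3.3}
$$

Set $A_d=2e^\rho\Lambda^2\Lambda'/\rho$ and assume the hypothesis. Then $\varepsilon:=-f(x+d)>0$. Let $\sigma$ be the time at which $x+S$ hits $\overline x$. Since $x+d<\overline x$, we have $\sigma>\zeta$.

The payoff accumulated up to $\tau\wedge\zeta$ is at most $-\varepsilon e^{-\rho}(\tau\wedge\zeta)$. On $\{\tau<\zeta\}$ there is no further payoff. On $\{\tau\ge\zeta\}$ the remaining payoff is at most
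$$
\int_\zeta^\infty e^{-\rho t}\hat f(x+S_t)\,dt+Ke^{-\rho\sigma},
$$
because $f\le\hat f$ below $\overline x$. By (3.1) and (3.2), the $\mathsf P_m$-conditional expectation of this quantity given $\mathcal F_\zeta$ is at most $2\Gamma_m(x+d)/\rho$. Using (3.3), we obtain
$$
\int J_m(x;\tau,\sigma)\,\nu(dm)\le p_\tau\Big(-\frac{\varepsilon e^{-\rho}}{\Lambda\Lambda'}+\frac{2\Lambda}{\rho}\Gamma_\nu(x+d)\Big)\le0.
$$
As $\tau$ was arbitrary, $w(x,\nu)=0$. ∎

**Theorem 3.3.** *There is $M_0=M_0(\mu_0,\mu_1,\eta,\rho)$ such that, for all admissible $C$, all $K^\pm>0$ and all priors $\nu$ on $[\mu_0,\mu_1]$,*
$$
\big|a(\nu)-\xi[\Gamma_\nu]\big|\le M_0.
$$
*In particular, $a_+(\pi)$ is within $M_0$ of the unique solution $x$ of*
$$
C'(x)+\rho K^++\int_{\underline x}^{\overline x}\Big(\pi e^{-\theta(\mu_1)(z-x)}+(1-\pi)e^{-\theta(\mu_0)(z-x)}\Big)C''(z)\,dz=0.
$$

*Proof.* Write $\xi=\xi[\Gamma_\nu]$ and $\varepsilon=-f(\xi)=\Gamma_\nu(\xi)>0$.

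*Step 1. Lower bound.* Let $x=\xi-1-\theta_+^{-1}\log A_1$. Then $f(x+1)+A_1\Gamma_\nu(x+1)\le f(\xi)+\Gamma_\nu(\xi)=0$. Lemma 3.2 gives $a(\nu)\ge x$.

*Step 2. Upper bound.* Let $x=\xi+h$, where $e^{\theta_+h}=1+2/q(\mu_0)$. We claim that $a(\nu)\le x$. By (2.3) we may assume $x\le\underline x$.

Let $\tau$ be the time at which $x+S$ hits $\xi$. On $[\xi,\infty)$ we have $f\ge\hat f-\varepsilon$. For every $\sigma$, (2.2), the strong Markov property and (3.1) give
$$
J_m(x;\tau,\sigma)\ge R_m(x)-R_m(\xi)-\frac\varepsilon\rho\ge\frac{q(\mu_0)(e^{\theta_+h}-1)\Gamma_m(\xi)-\varepsilon}{\rho}=\frac{2\Gamma_m(\xi)-\varepsilon}\rho.
$$
Integration against $\nu$ yields $w(x,\nu)\ge\varepsilon/\rho>0$, which proves the claim. ∎

## 4. A Lipschitz Estimate Uniform in the Cost

The estimate of this section has no additive error. Let $D=d/dx$, $\mathcal L_m=\frac12\eta^2D^2+mD$ and $\kappa=\theta(-\mu_1)$. Then
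$$
\mathcal L_{\mu_1}-\rho=\tfrac12\eta^2(D-\theta_+)(D+\kappa).
$$
Define
$$
F(x)=\frac2{\eta^2}\int_0^\infty e^{-\kappa s}f^+(x-s)\,ds.
$$
This function is nondecreasing, vanishes on $(-\infty,\underline x]$, tends to $+\infty$, and solves $\frac12\eta^2(F'+\kappa F)=f^+$. Choose $z^*$ with $F(z^*)=\theta_+K$, and put
$$
U(x)=\int_0^\infty e^{-\theta_+s}\min\{F(x+s),\theta_+K\}\,ds.
$$
Then $U$ is nondecreasing, $0\le U\le K$, and $U=K$ on $[z^*,\infty)$. Moreover $U'-\theta_+U=-\min\{F,\theta_+K\}$.

Since $F',U'\ge0$, the factorisation gives, for every $m\le\mu_1$,
$$
(\mathcal L_m-\rho)F\le(f^+)'-\theta_+f^+\quad\text{a.e. on }\mathbb R, \tag{4.1}
$$
$$
(\mathcal L_m-\rho)U\le-f^+\quad\text{on }(-\infty,z^*). \tag{4.2}
$$
Both $F$ and $U$ are $C^1$ with locally Lipschitz derivative. They and their first two derivatives have polynomial growth. The discounted Dynkin formula therefore applies to them at arbitrary stopping times.

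We first show that the minimiser never needs to stop below $z^*$. Let $\mathcal T_x$ be the set of $\sigma\in\mathcal T$ such that $x+S_\sigma\ge z^*$ on $\{\sigma<\infty\}$.

**Lemma 4.1.** *The infimum defining $w(x,\nu)$ may be restricted to $\mathcal T_x$.*

*Proof.* Given $\sigma$, let $\tilde\sigma=\inf\{t\ge\sigma:x+S_t\ge z^*\}\in\mathcal T_x$. We show that $J_m(x;\tau,\tilde\sigma)\le J_m(x;\tau,\sigma)$ for all $\tau$ and all $m\le\mu_1$.

On $\{\tau\le\sigma\}$, replacing $\sigma$ by $\tilde\sigma$ leaves the running payoff unchanged and does not increase the terminal payoff.

On $E=\{\sigma<\tau\}\in\mathcal F_\sigma$, put $\zeta=\tau\wedge\tilde\sigma$. The new terminal payoff is at most $e^{-\rho\zeta}U(x+S_\zeta)$. Indeed, it vanishes unless $\zeta=\tilde\sigma<\infty$, and in that case $U(x+S_\zeta)=K$. Also $x+S<z^*$ on $[\sigma,\zeta)$. Hence (4.2) gives
$$
\mathsf E_m\Big[1_E\Big(\int_\sigma^\zeta e^{-\rho t}f(x+S_t)\,dt+e^{-\rho\zeta}U(x+S_\zeta)\Big)\Big]\le\mathsf E_m\big[1_Ee^{-\rho\sigma}U(x+S_\sigma)\big]\le\mathsf E_m\big[1_EKe^{-\rho\sigma}\big].
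$$
The last term is the original terminal payoff on $E$. ∎

For fixed $\tau,\sigma$, split the payoff as $J_m(u;\tau,\sigma)=G_m(u)-N_m(u)$, where
$$
G_m(u)=\mathsf E_m\Big[\int_0^{\tau\wedge\sigma}e^{-\rho t}f^+(u+S_t)\,dt+e^{-\rho\sigma}k(\tau,\sigma)\Big],\qquad N_m(u)=\mathsf E_m\int_0^{\tau\wedge\sigma}e^{-\rho t}f^-(u+S_t)\,dt.
$$
Both parts are nonnegative, and $N_m$ is nonincreasing. Let $\Lambda_F=\sup_{z\le z^*}F'(z)<\infty$.

**Lemma 4.2.** *Let $x\le\underline x$, $\sigma\in\mathcal T_x$, $\tau\in\mathcal T$ and $m\le\mu_1$. Then, for $h>0$,*
$$
e^{\theta_+h}G_m(x-h)\le G_m(x)+\Lambda_Fh^2e^{\theta_+h}.
$$

*Proof.* By Tonelli's theorem, $G_m$ is locally absolutely continuous, and for a.e. $u$,
$$
G_m'(u)=\mathsf E_m\int_0^{\tau\wedge\sigma}e^{-\rho t}(f^+)'(u+S_t)\,dt.
$$
For $u\in[x-h,x]$ we have $F(u)=0$. Dynkin's formula and (4.1) then give, for a.e. such $u$,
$$
\begin{aligned}
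G_m'(u)-\theta_+G_m(u)&\ge\mathsf E_m\big[e^{-\rho(\tau\wedge\sigma)}F(u+S_{\tau\wedge\sigma})-\theta_+e^{-\rho\sigma}k(\tau,\sigma)\big]\\
&\ge\mathsf E_m\big[e^{-\rho\sigma}1_{\{\sigma\le\tau\}}\big(F(u+S_\sigma)-\theta_+K\big)\big]\ \ge\ -\Lambda_Fh.
\end{aligned}
$$
The last step uses $u+S_\sigma\ge z^*-h$ and $F(z^*)=\theta_+K$. Multiply by $e^{\theta_+(x-u)}$ and integrate over $[x-h,x]$. ∎

**Theorem 4.3.** *Let $\nu,\nu'$ be priors on $[\mu_0,\mu_1]$ with $d\nu'/d\nu=e^\psi$, where $\psi$ is bounded. For every admissible cost,*
$$
|a(\nu)-a(\nu')|\le\frac{\operatorname{ess\,sup}\psi-\operatorname{ess\,inf}\psi}{\theta_+}.
$$
*In particular, $\beta_\pm$ is $1/\theta_\pm$-Lipschitz on $\mathbb R$.*

The numerator is Hilbert's projective distance between the two priors [2].

*Proof.* Call the right-hand side $\Delta$; we may assume $\Delta>0$. After multiplying $\nu'$ by a constant, we may also assume $0\le\psi\le\theta_+\Delta$. Fix $x<a(\nu)$, so that $w(x,\nu)=0$ and $x\le\underline x$.

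For $n\ge1$ put $h=\Delta/n$, $x_j=x-jh$ and $\nu_j=e^{j\psi/n}\nu$. Note that $1\le e^{\psi/n}\le e^{\theta_+h}$. For $\sigma\in\mathcal T_{x_j}$ and any $\tau$, Lemma 4.2 gives
$$
e^{\psi(m)/n}J_m(x_{j+1};\tau,\sigma)\le e^{\theta_+h}G_m(x_j-h)-N_m(x_j)\le J_m(x_j;\tau,\sigma)+\Lambda_Fh^2e^{\theta_+h}.
$$
Integrate against $\nu_j$, whose mass is at most $e^{\theta_+\Delta}$. Then take the supremum over $\tau$ and the infimum over $\sigma\in\mathcal T_{x_j}$. By Lemma 4.1,
$$
w(x_{j+1},\nu_{j+1})\le w(x_j,\nu_j)+\Lambda_Fh^2e^{2\theta_+\Delta}.
$$
Summing over $0\le j<n$ and letting $n\to\infty$ gives $w(x-\Delta,\nu')=0$. Hence $a(\nu')\ge a(\nu)-\Delta$. Interchanging the priors proves the estimate.

For priors carried by $\{\mu_0,\mu_1\}$, with log-odds $\ell$ and $\ell'$, the numerator is $|\ell-\ell'|$. This gives the claim for $\beta_+$, and Remark 2.3 gives it for $\beta_-$. ∎

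## 5. Characterisation of the Optimal Bands up to a Bounded Error

**Definition 5.1.** A pair $(s_+,s_-)$ of functions on $\mathbb R$ is a *profile* if there are $T_+,T_-\ge0$ such that:

(i) $s_\pm$ is nonincreasing and $1/\theta_\pm$-Lipschitz;

(ii) $s_+$ is constant on $(-\infty,-T_+]$ and on $[0,\infty)$, while $s_-$ is constant on $(-\infty,0]$ and on $[T_-,\infty)$;

(iii) $\inf s_--\sup s_+\ge T_+/\delta_++T_-/\delta_-$.

**Theorem 5.2.** *There is $M=M(\mu_0,\mu_1,\eta,\rho)$ such that the following hold for all $K^\pm>0$.*

(i) *For every admissible cost there is a profile with $\|\beta_\pm-s_\pm\|_\infty\le M$.*

(ii) *For every profile there is a regular cost with $\|\beta_\pm-s_\pm\|_\infty\le M$.*

*Proof.* Given a cost, define
$$
H_\ell=\max\{e^{\ell\wedge0}\,\Gamma_{\mu_1},\Gamma_{\mu_0}\}\in\mathcal H,\qquad r_+(\ell)=\xi[H_\ell].
$$
On $(-\infty,\underline x]$ we have $\Gamma_{\mu_0}\le\Gamma_{\mu_1}$. Also $\frac12e^{\ell\wedge0}\le\pi\le e^{\ell\wedge0}$ when $\ell$ is the log-odds of $\pi$. Hence $\frac12H_\ell\le\Gamma_{\nu_\pi}\le2H_\ell$ on that half-line. Lemma 3.1 and Theorem 3.3 give
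$$
\|\beta_+-r_+\|_\infty\le M_0+\theta_+^{-1}\log2. \tag{5.1}
$$
Remark 2.3 supplies a corresponding function $r_-$ and a corresponding bound for $\beta_-$.

*Proof of (i).* We check that $(r_+,r_-)$ is a profile. For $\ell<\ell'$ we have $H_\ell\le H_{\ell'}\le e^{\ell'-\ell}H_\ell$. By Lemma 3.1, $r_+$ is nonincreasing and $1/\theta_+$-Lipschitz. It is constant on $[0,\infty)$ by definition.

Let $z_0$ be the barycentre of $\chi$. The function $\vartheta\mapsto\int e^{-\vartheta(z-z_0)}\chi(dz)$ is convex and has derivative zero at $\vartheta=0$, so it is nondecreasing on $[0,\infty)$. Consequently
$$
\Gamma_{\mu_0}(x)\ge e^{-\delta_+(z_0-x)}\,\Gamma_{\mu_1}(x),\qquad x\in\mathbb R.
$$
Put $\xi_0=\xi[\Gamma_{\mu_0}]<z_0$ and $T_+=\delta_+(z_0-\xi_0)$. For $\ell\le-T_+$, the last inequality gives $H_\ell(\xi_0)=\Gamma_{\mu_0}(\xi_0)$, so $r_+(\ell)=\xi_0$. Thus $r_+$ is constant on $(-\infty,-T_+]$, and $\sup r_+=z_0-T_+/\delta_+$.

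The reflection in Remark 2.3 replaces $f$ by $\rho K-f(-\,\cdot)$, and hence $\chi$ by its mirror image. So $r_-$ has the properties required in Definition 5.1(i)–(ii), for some $T_-\ge0$ with $\inf r_-=z_0+T_-/\delta_-$. Definition 5.1(iii) therefore holds with equality.

*Proof of (ii).* We construct a cost for which $r_\pm$ is close to $s_\pm$.

*Step 1. Preparing the profile.* Replace $s_\pm$ by $s_\pm\mp2$. Enlarge $T_\pm$ by at least $2\delta_\pm$, in such a way that Definition 5.1(iii) becomes an equality. Translating the argument of $C$ shifts both boundaries by the same amount, so we may assume
$$
\sup s_+=-D_+,\qquad\inf s_-=D_-,\qquad D_\pm=T_\pm/\delta_\pm\ge2.
$$
By approximating $s_\pm'$ in $L^1$, choose smooth functions $\tilde s_+$ on $[-T_+,0]$ and $\tilde s_-$ on $[0,T_-]$ such that
$$
-1/\theta_\pm<\tilde s_\pm'<0,\qquad|\tilde s_\pm-s_\pm|\le1,\qquad\tilde s_+(-T_+)=-D_+,\qquad\tilde s_-(T_-)=D_-.
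$$
Extend them continuously to $\mathbb R$ by constants. Their ranges are compact intervals $I_+\subset(-\infty,-2]$ and $I_-\subset[2,\infty)$.

*Step 2. Defining the cost.* Define $f$ on $I_+$ and $I_-$ by
$$
\begin{aligned}
f(\tilde s_+(\ell))&=-\rho K\exp\big(\ell+\theta_+\tilde s_+(\ell)\big),&&-T_+\le\ell\le0,\\
f(\tilde s_-(\ell))&=\rho K+\rho K\exp\big(-\ell-\theta_-\tilde s_-(\ell)\big),&&0\le\ell\le T_-.
\end{aligned} \tag{5.2}
$$
The bounds on $\tilde s_\pm'$ imply that $f$ is smooth with $f'>0$ on both intervals. This is where the slope constraint becomes convexity of the cost.

Since $f<0$ on $I_+$ and $f>\rho K$ on $I_-$, we can extend $f$ smoothly to $\mathbb R$ so that $f'>0$, $f(-1)=0$, $f(1)=\rho K$, and $f'=1$ outside a compact set. Let $C$ be the primitive of $f-\rho K^+$ with minimum zero. This cost is regular, and its measure $\chi$ is carried by $[-1,1]$.

*Step 3. Locating the boundaries.* Replacing $\chi$ by a mass $\rho K$ at the origin turns $H_\ell$ into
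$$
H^0_\ell(x)=\rho K\exp\big(\theta_+x+\max\{\ell\wedge0,\ \delta_+x\}\big).
$$
We have $\delta_+\tilde s_+(\ell)\le-T_+$, with equality for $\ell\le-T_+$. So at $x=\tilde s_+(\ell)$, the maximum above is the point of $[-T_+,0]$ nearest to $\ell$. By (5.2),
$$
\xi[H_\ell^0]=\tilde s_+(\ell)\qquad\text{for every }\ell\in\mathbb R.
$$
Since $\chi$ is carried by $[-1,1]$, the ratio $H_\ell/H^0_\ell$ lies between $e^{-\theta(\mu_0)}$ and $e^{\theta(\mu_0)}$. Lemma 3.1 gives $\|r_+-\tilde s_+\|_\infty\le\theta(\mu_0)/\theta_+$.

Together with (5.1) and Step 1, this shows that $\beta_+$ is within $M_0+3+(\theta(\mu_0)+\log2)/\theta_+$ of the original $s_+$. The second line of (5.2) is the first line for the reflected model, so the same argument applies to $\beta_-$. ∎

**Remark 5.3.** Profiles can have arbitrarily large oscillation, while $M$ stays fixed. We have not optimised $M$, and the theorem says nothing about features of size less than $M$.

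## 6. Optimality of the Estimates

### 6.1. The best Lipschitz constants

For a bounded, continuous, nonincreasing function $s$, let $\Psi s(y)$ be the unique solution $x$ of $x=s((x-y)/\lambda)$. By Theorem 4.3 and Proposition 2.2(iii), $c_\pm=\Psi\beta_\pm$.

The graph of $\Psi s$ is the image of the graph of $s$ under $(\ell,x)\mapsto(x-\lambda\ell,x)$. This linear map sends a chord of slope $-b\le0$ to a chord of slope $b/(b+\lambda)$. Hence, for Lipschitz $s$,
$$
\operatorname{Lip}(\Psi s)=\frac{\operatorname{Lip}(s)}{\operatorname{Lip}(s)+\lambda}. \tag{6.1}
$$
A direct computation shows that the constants in (1.1) are $L_\pm=1/(1+\lambda\theta_\pm)$.

**Theorem 6.1.** *Fix $\mu_0<\mu_1$ and $\eta,\rho,K^\pm>0$. With suprema taken over admissible costs,*
$$
\sup_C\operatorname{Lip}(\beta_\pm)=\frac1{\theta_\pm},\qquad\sup_C\operatorname{Lip}(c_\pm)=L_\pm.
$$
*All four suprema are approached along a single sequence of regular costs.*

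*Proof.* The upper bounds follow from Theorem 4.3 and (6.1).

For the lower bounds, take a profile with $T_+=T_-=T$ in which $s_+$ has slope $-1/\theta_+$ on $[-T,0]$ and $s_-$ has slope $-1/\theta_-$ on $[0,T]$. Definition 5.1(iii) is met by placing the two curves far enough apart. For the cost given by Theorem 5.2(ii), $\beta_\pm$ falls by at least $T/\theta_\pm-2M$ over an interval of length $T$. So $\operatorname{Lip}(\beta_\pm)\ge1/\theta_\pm-2M/T$. Let $T\to\infty$ and use (6.1). ∎

**Remark 6.2.** By (5.2), the nearly extremal costs have a simple form. Over long ranges, the marginal shortage cost barely exceeds $\rho K^+$ and the marginal holding cost barely exceeds $\rho K^-$.

The upper bound also shows that $a_\pm$ are locally Lipschitz on $(0,1)$, whereas [8, Proposition 3.2] gives one-sided continuity. The optimal control of [8, (6.1)] keeps the inventory in the closed band and never jumps through its interior. Since the band moves continuously in time, this control has no jumps after time zero.

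### 6.2. The closure of the set of free boundaries

Let $\mathcal G(L)$ be the set of bounded nondecreasing $L$-Lipschitz functions on $\mathbb R$. A *translate* of $g$ is a function $g(\cdot-y_0)+x_0$. For a family of models, consider all pairs formed by a translate of $c_+$ and a translate of $c_-$, both boundaries coming from the same model and the same admissible cost.

**Corollary 6.3.** *Fix $K^\pm>0$. The closure of this set of pairs in the uniform norm is:*

(i) *$\mathcal G(L_+)\times\mathcal G(L_-)$, for the family $(t\mu_0,t\mu_1,t\eta,\rho)$, $t>0$, with $\mu_0,\mu_1,\eta,\rho$ fixed;*

(ii) *$\mathcal G(1)\times\mathcal G(1)$, for the family of all parameters $(\mu_0,\mu_1,\eta,\rho)$.*

*Proof.* By the computation of chord slopes, $\Psi$ maps the bounded nonincreasing $1/\theta_\pm$-Lipschitz functions bijectively onto $\mathcal G(L_\pm)$. It sends translates to translates.

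It also does not increase uniform distances. Indeed, if $x=\Psi s(y)\ge\tilde x=\Psi\tilde s(y)$, then monotonicity of $s$ gives
$$
x-\tilde x\le s\big((\tilde x-y)/\lambda\big)-\tilde s\big((\tilde x-y)/\lambda\big)\le\|s-\tilde s\|_\infty.
$$

*Proof of (i).* The constants $L_\pm$ do not depend on $t$, so Theorem 6.1 gives one inclusion.

For the other, let $g_\pm\in\mathcal G(L_\pm)$. By uniform approximation we may assume that they are constant near $-\infty$ and near $+\infty$. Put $g^t_\pm(y)=g_\pm(ty)/t$, which is again in $\mathcal G(L_\pm)$. The functions $\Psi^{-1}g_\pm^t$ are also constant near both ends, so suitable translates of them form a profile. By Theorem 5.2(ii), there is a regular cost $C$ whose boundaries $c_\pm$, for the unscaled parameters, are within $M$ of translates of $g^t_\pm$.

By (2.1) and Remark 2.3, the model $(t\mu_0,t\mu_1,t\eta,\rho)$ with cost $tC(\cdot/t)$ has boundaries $t\beta_\pm$. Its shear parameter is $t\lambda$, so its sheared boundaries are $tc_\pm(\cdot/t)$. These are within $tM$ of translates of $g_\pm$. Let $t\downarrow0$.

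*Proof of (ii).* One inclusion is Proposition 2.2(iii). For the other, take $\mu_1=-\mu_0=\eta=1$. Then $L_\pm=2/(1+\sqrt{1+2\rho})\to1$ as $\rho\downarrow0$. Given $g_\pm\in\mathcal G(1)$, apply (i) to $L_\pm g_\pm$, which converges uniformly to $g_\pm$. ∎

### 6.3. Failure of a uniform estimate on the derivative

**Proposition 6.4.** *Fix $\mu_0,\mu_1,\eta,\rho,K^\pm$. If $\mu_0+\mu_1\ge0$, there are admissible costs $C_n$ whose boundaries $c_+^n$ converge uniformly to a function with a corner. Hence no single modulus of continuity is valid for $c_+'$ for all admissible costs. If $\mu_0+\mu_1\le0$, the same holds for $c_-$.*

*Proof.* By Remark 2.3 it suffices to treat $\bar\mu\ge0$. By Theorem 6.1, some regular cost $C$ has a nonconstant boundary $c_+$. Since $c_+$ is Lipschitz and nondecreasing, there is $y_0$ at which $c_+'(y_0)$ exists and is positive. Put $x_0=c_+(y_0)\le\underline x$ and
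$$
C_n(x)=C(x)+\tfrac n2\big((x_0-x)^+\big)^2.
$$
These costs are admissible, with $f_n=f-n(x_0-\cdot)^+$. Since $f_n\le f$, we have $w_n\le w$ and $c^n_+\ge c_+$.

Let $y\ge y_0$ and $x>c_+(y)$, and let $\pi$ have log-odds $(x-y)/\lambda$. Before the time $\tau^\star$ of Proposition 2.2(iv) for the cost $C$,
$$
x+S_t>c_+(y+\bar\mu t)\ge x_0.
$$
So $\tau^\star$ earns the same payoff under $f_n$ as under $f$, against every $\sigma$. Therefore $w_n(x,\nu_\pi)\ge w(x,\nu_\pi)>0$. It follows that $c_+^n=c_+$ on $[y_0,\infty)$. By monotonicity, $c^n_+\le x_0$ on $(-\infty,y_0]$.

Now fix $d>0$. The measure $\chi$ does not depend on $n$, and $\Gamma_\nu(x_0-d)\le\rho K$ for every prior. Also $f_n(x_0-d)\le-nd$. Once $nd\ge A_d\rho K$, Lemma 3.2 gives $\beta^n_+\ge x_0-2d$ everywhere, and hence $c_+^n\ge x_0-2d$.

Thus $c_+^n\to\max\{c_+,x_0\}$ uniformly. At $y_0$ the limit has left derivative $0$ and right derivative $c_+'(y_0)>0$. A common modulus of continuity for the derivatives would make the limit $C^1$, by the Arzelà–Ascoli theorem. ∎

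### 6.4. The largest effect of a change of prior

We finally return to the threshold (2.1) for arbitrary priors. Define
$$
E_\nu(z)=\int e^{-\theta(m)z}\nu(dm),\qquad z\in\mathbb R.
$$
For $z\ge0$, this is the probability that the maximum of $S$, up to an independent exponential time of rate $\rho$, is at least $z$. Let $Q_\nu:(0,1]\to[0,\infty)$ be its inverse. The $\infty$-Wasserstein distance between the laws of this maximum under $\nu$ and $\nu'$ is
$$
W(\nu,\nu')=\sup_{0<u\le1}|Q_\nu(u)-Q_{\nu'}(u)|\in[0,\infty].
$$

**Proposition 6.5.** *For all priors $\nu,\nu'$ on $[\mu_0,\mu_1]$, with the supremum taken over admissible costs,*
$$
W(\nu,\nu')-2M_0-2\le\sup_C|a(\nu)-a(\nu')|\le W(\nu,\nu')+2M_0.
$$

*Proof.* For the upper bound, suppose that $h=W(\nu,\nu')$ is finite. Then $E_{\nu'}(z)\le E_\nu(z-h)$ for $z\ge0$. Since $\Gamma_\nu(x)=\int E_\nu(z-x)\chi(dz)$, we get $\Gamma_{\nu'}(x)\le\Gamma_\nu(x+h)$ for $x\le\underline x$. Taking $x=\xi[\Gamma_{\nu'}]$ gives $\xi[\Gamma_\nu]\le\xi[\Gamma_{\nu'}]+h$. Interchange the priors and apply Theorem 3.3.

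For the lower bound, fix $u\in(0,1]$ and let $z_1=2+\max\{Q_\nu(u),Q_{\nu'}(u)\}$. Take $f$ continuous, nondecreasing and piecewise linear, with $f=-u\rho K$ on $[-z_1,-1]$, $f(0)=0$, $f(1)=\rho K$, and slope $1$ outside $[-z_1,1]$. It defines an admissible cost whose measure $\chi$ is carried by $[0,1]$. Thus
$$
\rho KE_\nu(1-x)\le\Gamma_\nu(x)\le\rho KE_\nu(-x).
$$
It follows that $f+\Gamma_\nu$ is negative at $-Q_\nu(u)-1$ and nonnegative at $-Q_\nu(u)+1$. So $|\xi[\Gamma_\nu]+Q_\nu(u)|\le1$, and likewise for $\nu'$. Apply Theorem 3.3 and take the supremum over $u$. ∎

For two-point priors with $\pi<\pi'$, we have $E_{\nu_\pi}\le E_{\nu_{\pi'}}\le(\pi'/\pi)E_{\nu_\pi}$ on $[0,\infty)$. Also $Q_{\nu_\pi}(u)=\theta_+^{-1}\log(\pi/u)+o(1)$ as $u\downarrow0$. Hence $W(\nu_\pi,\nu_{\pi'})=\theta_+^{-1}\log(\pi'/\pi)$. In particular, $a_+$ has no cost-independent modulus of continuity on $(0,1)$ in the variable $\pi$, so the logarithmic scale in Theorem 6.1 is necessary near $\pi=0$.
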